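\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Multiple Testing of Local Extrema with Data-Driven Bandwidths: Limits of FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dSTEM algorithm of Cheng, He and Schwartzman detects change points by applying the Benjamini--Hochberg procedure, at level $\alpha$, to the local extrema of a smoothed derivative. Its false discovery rate (FDR) guarantee assumes a fixed bandwidth. We determine how far the guarantee extends when the bandwidth is chosen from the data, within a fixed compact range, on each of $K=o(L)$ pieces of a record of length $L$. We assume a smooth compactly supported kernel, stationary Gaussian noise of known law, and $J$ large, separated jumps. If $J$ is proportional to $L$ and the noise is ergodic, every selection rule controls the FDR asymptotically. If $J=o(L)$ and the noise has finite range, the worst-case FDR converges to the root $x\in[\alpha,1]$ of $x\log(x/\alpha)-x+\alpha=\theta(1-x)$, where $\theta=\lim K\log\log(L/K)/(2J)$. Maximizing the number of discoveries attains this worst case. Under ergodicity alone, the density condition cannot be weakened: for every sequence $J=o(L)$ we construct a noise for which the FDR with one selected bandwidth tends to one along a subsequence.
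\end{abstract}

\section{Introduction}

Kernel methods for change point detection require a bandwidth, which is usually chosen after looking at the data. The dSTEM algorithm of Cheng, He and Schwartzman \cite{CHS} smooths and differentiates the observed record, attaches a p-value to each local extremum, and applies the Benjamini--Hochberg (BH) procedure \cite{BH}. Its asymptotic theory treats a fixed bandwidth, stationary ergodic Gaussian noise, large jumps, and a number $J$ of change points proportional to the length $L$. The related theorems in \cite{SGA,CS,HCZ} also fix the bandwidth and assume a positive density of signals. The discussion in \cite{CHS} leaves two problems open: optimizing the bandwidth from the data, and letting it vary along the record. A concrete rule was proposed by Schwartzman, Gavrilov and Adler \cite[\S3.5]{SGA}, namely to keep the bandwidth that gives the most discoveries. They observed higher error rates with this rule in simulations. To our knowledge, no theorem says when it is valid.

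The cost of searching over bandwidths is well understood for a single test. Siegmund and Worsley \cite{SW} approximated the maximum of a Gaussian field over location and scale, and Armstrong and Koles\'ar \cite{AK} adjusted confidence intervals for bandwidth search. Multiscale change point methods with FDR guarantees, based on other statistics, are given in \cite{LMS,DW}. For data-driven p-value weights, Li and Barber \cite{LB} bounded the FDR through the complexity of the class of weights, and our upper bound is in that spirit. Dobriban \cite{Dob} and Lei \cite{Lei} showed that Gaussian correlation alone can make BH exceed its level. The inflation found here has another cause and occurs already in white noise.

We let the bandwidth take values in a fixed compact interval and be constant on each of $K=o(L)$ pieces. The values and the pieces may depend on the data in any way. For smooth compactly supported kernels, known noise law, and large separated jumps, we prove the following.
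\begin{enumerate}
\item {\em Dense change points} (Theorem \ref{thm:dense}). If $J/L$ is bounded away from zero and the noise is ergodic, every selection rule has asymptotic FDR at most $\alpha$.
\item {\em Sparse change points, finite-range noise} (Theorem \ref{thm:sparse}). Suppose that $J=o(L)$ and $K\log\log(L/K)/(2J)\to\theta\in[0,\infty]$. The largest FDR over all selection rules converges to the root $x(\theta)\in[\alpha,1]$ of
\begin{equation}\label{eq:root}
x\log(x/\alpha)-x+\alpha=\theta(1-x),
\end{equation}
with $x(\infty)=1$. Maximizing the number of discoveries attains this limit. Thus that rule is asymptotically valid if and only if $J/\{K\log\log(L/K)\}\to\infty$.
\item {\em Sparse change points, ergodic noise} (Theorem \ref{thm:ergodic}). For every sequence $J=o(L)$ there is a stationary ergodic Gaussian noise for which the same rule, with $K=1$, has FDR tending to one along a subsequence. So the density condition in the first result cannot be relaxed under the noise assumption of \cite{CHS}.
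\end{enumerate}

Equation \eqref{eq:root} has a simple explanation. A noise peak of height $u$ stays above the threshold over a range of bandwidths of order $1/u$, as in \cite{SW}. Hence there are about $u^K$ essentially different choices, with $u$ roughly $\sqrt{2\log(L/K)}$. For one choice, the number of false positives at the $r$th BH threshold is nearly Poisson with mean $\alpha r$. It reaches $xr$ with probability about $\exp[-r\{x\log(x/\alpha)-x+\alpha\}]$. Equating this to $u^{-K}$ and setting $r=J/(1-x)$ gives \eqref{eq:root}.

\section{The multiple testing scheme}

\subsection{The model}\label{sec:model}
We observe
\[
y(t)=\mu(t)+z(t),\qquad \mu(t)=\sum_{j=1}^J a_j\one(t\ge v_j),\qquad t\in\R,
\]
and search for the change points $v_j$ in $U(L)=[0,L)$. Put $a=\min_j|a_j|$, with $a=\infty$ if $J=0$.

The kernel $w$ is an even $C^\infty$ probability density supported on $[-c,c]$, with $w'<0$ on $(0,c)$ and $w''(0)<0$. Each derivative of $w$ is assumed to have constant sign in some left neighborhood of $c$. An example is a multiple of $\exp\{-1/(1-t^2)\}\one(|t|<1)$. Bandwidths lie in $\Gamma=[\gamma_1,\gamma_2]$, where $0<\gamma_1<\gamma_2$. The change points are at distance at least $d>2c\gamma_2$ from each other and from the ends of $U(L)$. With $w_\gamma(t)=w(t/\gamma)/\gamma$, $y_\gamma=w_\gamma*y$ and $z_\gamma=w_\gamma*z$,
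\[
y_\gamma'(t)=\sum_j a_jw_\gamma(t-v_j)+z'_\gamma(t),
\]
and the terms of the sum have disjoint supports.

The noise $z$ is a centered stationary Gaussian process, possibly generalized, such as white noise. Its spectral measure $\nu$ is nonzero and has no atoms. For Gaussian processes, absence of atoms is equivalent both to ergodicity and to weak mixing \cite[Ch.~14]{CFS}. We say that $z$ has {\em finite range} if its covariance has compact support.

Let $\sigma_\gamma'^2$, $\lambda_{4,\gamma}$ and $\lambda_{6,\gamma}$ be the variances of $z'_\gamma$, $z''_\gamma$ and $z'''_\gamma$, and put
\[
X(t,\gamma)=z'_\gamma(t)/\sigma'_\gamma .
\]
This is a smooth Gaussian field, represented in $L^2(\nu)$ by $i\omega e^{i\omega t}\hat w(\gamma\omega)/\sigma'_\gamma$. An entire function that vanishes $\nu$-almost everywhere vanishes identically. Hence $(X,\partial_tX,\dots,\partial_t^kX)$ is nondegenerate for every $k$, uniformly in $\gamma\in\Gamma$.

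\subsection{P-values}
The {\em height} of a local maximum $t$ of $y'_\gamma$ is $y'_\gamma(t)/\sigma'_\gamma$. The height of a local minimum is $-y'_\gamma(t)/\sigma'_\gamma$. As in \cite{CHS}, an extremum of height $u$ receives the p-value
\[
F_\gamma(u)=1-\Phi\Big(\frac{u}{\sqrt{1-\kappa_\gamma^2}}\Big)+\kappa_\gamma e^{-u^2/2}\,\Phi\Big(\frac{\kappa_\gamma u}{\sqrt{1-\kappa_\gamma^2}}\Big),
\qquad \kappa_\gamma=\frac{\lambda_{4,\gamma}}{\sigma'_\gamma\sqrt{\lambda_{6,\gamma}}}\in(0,1).
\]
Put $m_\gamma=\pi^{-1}\sqrt{\lambda_{6,\gamma}/\lambda_{4,\gamma}}$. When $\mu=0$, the expected number of extrema per unit length with p-value at most $p$ is exactly $m_\gamma p$ \cite[Prop.~2]{SGA}.

The function $F_\gamma$ is the tail of $(1-\kappa_\gamma^2)^{1/2}N+\kappa_\gamma N'$, where $N$ is standard normal and $N'$ is an independent Rayleigh variable. Thus $F_\gamma\ge1-\Phi$. Moreover, uniformly in $\gamma\in\Gamma$,
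\begin{equation}\label{eq:tail}
F_\gamma(u)=(1+o(1))\kappa_\gamma e^{-u^2/2},\qquad u\to\infty .
\end{equation}

\subsection{The dSTEM algorithm with a variable bandwidth}
A {\em profile} is a function $g:U(L)\to\Gamma$. Let $\G_K$ be the set of profiles that are constant on each of at most $K$ intervals partitioning $U(L)$. We call these intervals {\em pieces} and their interior endpoints {\em breakpoints}.

\begin{algo}[dSTEM with profile $g$ and level $\alpha\in(0,1)$]\hfill
\begin{enumerate}
\item {\em Smoothing}: on each piece, compute $y'_\gamma$ with $\gamma$ equal to the value of $g$.
\item {\em Candidates}: on each piece, find the points where $y''_\gamma=0$ and $y'''_\gamma\ne0$. Let $\tilde m_g$ be their total number.
\item {\em P-values}: give a candidate $t$ of height $u$ the p-value $F_{g(t)}(u)$.
\item {\em Multiple testing}: let $R_g$ be the largest $r\ge0$ such that at least $r$ p-values are at most $\alpha r/\tilde m_g$, and declare these $R_g$ candidates significant. Set $R_g=0$ if $\tilde m_g=0$.
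\end{enumerate}
\end{algo}

For constant $g$ this is the algorithm of \cite{CHS}. A {\em selection rule} is any random element of $\G_K$. We write $\hat g$ for any rule that maximizes $R_g$ over $\G_K$. The maximum is finite by Lemma \ref{lem:count}.

\subsection{Error definitions}
Fix a location tolerance $b>0$. A candidate is {\em true} if it lies in some $(v_j-b,v_j+b)$, and {\em false} otherwise. Let $W_g(p)$ and $V_g(p)$ count the true and false candidates with p-value at most $p$. The false discovery proportion is
\[
\FDP_g=V_g(\alpha R_g/\tilde m_g)/R_g,
\]
with $\FDP_g=0$ if $R_g=0$. The FDR of a selection rule is the expectation of its FDP.

The candidates obtained when $\mu$ is replaced by zero are called {\em noise extrema}. Let $Z_g(p)$ count those with p-value at most $p$. Statements about suprema over profiles may be read in outer probability.

\section{Asymptotic FDR control for dense change points}

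We use the following conditions. The signal, $J$ and $K$ may depend on $L$.
\begin{enumerate}
\item[(C1)] The model of \S\ref{sec:model} holds, and $w,\Gamma,d,b,\alpha$ and the law of $z$ are fixed.
\item[(C2)] $L\to\infty$, $(\log L)/a^2\to0$ and $K/L\to0$.
\end{enumerate}
The positive constants $C$ and $c_0$ may change from line to line. They do not depend on $L$, $K$, the signal or the profile.

Partition $U(L)$ into {\em blocks} $B_i$, with lengths in $[1,d+2]$ and endpoints at distance at least $d/2$ from every change point. This is possible because the admissible endpoints leave no gap longer than $d$. Each support $[v_j-c\gamma,v_j+c\gamma]$ then lies inside one block. A block is {\em near} if it meets some $(v_j-b,v_j+b)$. There are at most $CJ$ near blocks. In all other blocks the candidates are the noise extrema, and they are false.

Given an integer $k\ge2$, choose $\delta<\min(1,c/2,b/\gamma_2)$ so small that the following holds. On the {\em center} $|s|\le\delta$ we have $w''\le-c_0$. On the {\em flanks} $\delta\le|s|\le c-\delta$ we have $|w'|\ge c_0$. On each {\em edge} $c-\delta\le|s|\le c$, the derivative $w^{(k+2)}$ has constant sign. All derivatives of $w$ vanish at $\pm c$. So on the edges $w''\ge0$, the functions $|w|,\dots,|w^{(k+1)}|$ decrease in $|s|$, and
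\begin{equation}\label{eq:edge}
|w^{(i)}(s)|\le(c-|s|)\,|w^{(i+1)}(s)|,\qquad 0\le i\le k.
\end{equation}
We use these names for the parts of a support, with $s=(t-v_j)/\gamma$.

The first lemma adapts a standard way of counting zeros by Rolle's theorem \cite[Ch.~3]{AW}. It holds for all jump sizes.

\begin{lemma}\label{lem:count}
Let (C1) hold and let $q\ge1$. There are random variables $N_i\ge1$ with $\E N_i^q\le C$ and the following property. For every $K$, every $g\in\G_K$ and every set $\mathcal I$ of indices, the number of candidates and noise extrema of $g$ in $\bigcup_{i\in\mathcal I}B_i$ is at most
\[
CK+\sum_{i\in\mathcal I}N_i .
\]
\end{lemma}

\begin{proof}
Fix a block $B$ and an integer $k>2q+4$, and write $f(t,\gamma)=y''_\gamma(t)$. Let $B^+$ be the $1$-neighborhood of $B$. Let $D$ be one plus the largest supremum norm, on $B^+\times\Gamma$, of the partial derivatives of $z''_\gamma(t)$ of order at most $k$. Then $D$ has Gaussian tails.

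Let $C_1$ be a large constant. For each $j$ with $|a_j|>C_1D$, let $s_j$ be the least $s\in[c-\delta,c]$ with $|a_jw^{(k+1)}(s)|\le C_1D$. Remove the wedges $|t-v_j|<s_j\gamma$ from $\R\times\Gamma$ and call the remainder $Q$. In a wedge over $B$ we have $\partial_tf\ne0$ on the center, $f\ne0$ on the flanks, and $\partial_t^kf\ne0$ on the rest. So for each $\gamma$ the wedge contains at most $2k+1$ zeros of $f$. On $Q\cap(B^+\times\Gamma)$, all partial derivatives of $f$ of order at most $k$ are bounded by $CD$, by \eqref{eq:edge}.

Put $\psi=\max_{0\le i<k}|\partial_t^if|$, and let $\eta$ be the infimum of $\psi$ on $Q\cap(B\times\Gamma)$. Suppose that a $t$-interval of length $h\le1$ in this set contains $k$ zeros of $f$. By Rolle's theorem each $\partial_t^if$ with $i<k$ vanishes somewhere in it, so $\eta\le CDh$. Consequently, for every $\gamma$, an interval $A\subset B$ contains at most $C(1+|A|D/\eta)$ zeros.

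The components of $Q$ are convex. They have width at least $d-2c\gamma_2$, and their slanted sides satisfy $|dt/d\gamma|\le c$. Suppose that $\eta<\ep<1$ and $D\le1/\ep$. Then $\psi\le C\ep$ on the part of a component within distance $\ep^2$ of one of its points, and that part has area at least $c_0\ep^4$. On the other hand, $(\partial_t^if)_{i<k}$ has a bounded density, whatever its mean. So the expected area of $\{\psi\le C\ep\}$ in $B^+\times\Gamma$ is at most $C\ep^k$. Markov's inequality gives
\[
\P(D/\eta>\ep^{-2})\le\P(D>1/\ep)+C\ep^{k-4},
\]
and hence $\E(D/\eta)^q\le C$.

Let $N_i$ be the sum of $C(1+D/\eta)$ and its analogue for $\mu=0$. The blocks in $\mathcal I$ have at most $|\mathcal I|+K$ nonempty intersections with the pieces of $g$. Summing over these intersections proves the lemma.
\end{proof}

In particular, uniformly in $g\in\G_K$,
\begin{equation}\label{eq:crude}
\tilde m_g=O_\P(L+K),\qquad W_g(1)=O_\P(J+K).
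\end{equation}

\begin{lemma}\label{lem:signal}
Let (C1) and (C2) hold and let $p_L\to0$. Uniformly in $g\in\G_K$ and $p\in[L^{-2},p_L]$,
\[
W_g(p)=J+O(K)+o_\P(J),\qquad V_g(p)=Z_g(p)+O(K)+o_\P(J).
\]
\end{lemma}

\begin{proof}
Let $M=o(a)$. Call a block {\em calm} if $|z'_\gamma|$, $|z''_\gamma|$ and $|z'''_\gamma|$ are at most $M$ on it for all $\gamma\in\Gamma$. Consider a support in a calm block, for large $L$. There $y''_\gamma$ has no zero on the flanks, has opposite signs on the two flanks, and is strictly monotone on the center. So the center contains exactly one candidate, which we call {\em principal}. It is true and has height at least $c_0a$. By (C2) its p-value is below $L^{-2}$.

At a zero on an edge, $|a_jw'(s)|\le CM$, and so $|a_jw(s)|\le CM$ by \eqref{eq:edge}. Thus in a calm block all other candidates, and all noise extrema, have height at most $CM$. Let $M\to\infty$ so slowly that their p-values exceed $p_L$.

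By the Cauchy--Schwarz inequality, the sum of $N_i$ over near blocks that are not calm has expectation $o(J)$. By Lemma \ref{lem:count}, these blocks contribute $O(K)+o_\P(J)$ to each count, and they contain $o_\P(J)$ change points. A change point in a calm block gives exactly one principal candidate if the block has no breakpoint, and at most one per piece otherwise. Both formulas follow.
\end{proof}

\begin{lemma}\label{lem:lln}
Let (C1) and (C2) hold.

(i) $\sup_{g\in\G_K}\sup_{0\le p\le1}\{V_g(p)-p\tilde m_g\}\le o_\P(L)$.

(ii) If $J=o(L)$, then $\sup_{g\in\G_K}|\tilde m_g-\int_0^Lm_{g(t)}\,dt|=o_\P(L)$.
\end{lemma}

\begin{proof}
{\em Step 1: one block.} Fix $\gamma_0\in\Gamma$. We define {\em limit candidates} of two kinds. The first kind are the noise extrema at bandwidth $\gamma_0$ outside the supports, with their own p-values. The second kind are the endpoints $e=v_j\pm c\gamma_0$ at which $\pm a_jz''_{\gamma_0}(e)>0$, with p-value $F_{\gamma_0}(-{\rm sign}(a_j)X(e,\gamma_0))$. Let $\xi_i(\gamma_0,p)$ be the sum of $\one(\text{p-value}\le p)-p$ over the limit candidates in $B_i$. The first kind contribute mean zero. The second kind contribute a nonpositive mean, because $X(e,\gamma_0)$ is independent of $z''_{\gamma_0}(e)$ and $F_{\gamma_0}\ge1-\Phi$. Thus $\E\xi_i\le0$.

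Let $t_i$ be the left endpoint of $B_i$, and let $G_i(\gamma_0)$ be the event that:
\begin{itemize}
\item the partial derivatives of $z'_\gamma(t)$ of order at most $3$ are bounded by $M$ on $[t_i,t_i+d+2]\times\Gamma$;
\item $|z''_{\gamma_0}|+|z'''_{\gamma_0}|\ge1/M$ on $[t_i,t_i+d+2]$;
\item $|z''_{\gamma_0}|\ge1/M$ at the endpoints of $B_i$ and at the points $v_j\pm c\gamma_0$ in $B_i$.
\end{itemize}
Given $\ep\in(0,1)$, fix $M$ with $\P(G_i(\gamma_0)^c)\le\ep$ for all $i$ and $\gamma_0$. For the second item this uses the uniformly bounded density of $(z''_\gamma,z'''_\gamma)$, as in Bulinskaya's lemma \cite[Ch.~1]{AW}.

We claim that there is $h=h(M,\ep)>0$ with the following property. For large $L$, on $G_i(\gamma_0)$, and for all $|\gamma-\gamma_0|\le h$, the nonprincipal candidates in $B_i$ at bandwidth $\gamma$ correspond bijectively to the limit candidates, with p-values differing by at most $\ep$.

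Outside the supports, this is the stability of simple zeros under small $C^1$ perturbations. Inside a support, a nonprincipal zero requires $|a_jw'(s)|\le CM$ on an edge, so it lies within $o(1)$ of an endpoint. Near that endpoint $z''_\gamma$ has constant sign and modulus at least $1/(2M)$. There is therefore a zero precisely when the slopes of signal and noise have opposite signs, which is the condition defining the second kind. At such a zero $|a_jw'(s)|$ is bounded above and below. By \eqref{eq:edge}, $|a_jw''(s)|\to\infty$ and $a_jw(s)\to0$. Hence $y'''_\gamma$ has the sign of $a_j$ at every such zero, so the zero is unique, and its height is close to $-{\rm sign}(a_j)X(e,\gamma_0)$. This proves the claim.

{\em Step 2: averaging.} Fix $\gamma_0$ and $p$. After a shift by $t_i$, the variables $\xi_i$ and $\one_{G_i^c}$ depend only on the noise, the block length, and the positions and signs of the boundedly many change points in the block. These parameters range over a compact set. The dependence on them is continuous in $L^2$, by dominated convergence and Lemma \ref{lem:count}. So the variables, together with their shifts by at most one unit, lie in a fixed compact set $\mathcal K\subset L^2$. Let $S_t$ denote the time shift. Weak mixing and a finite net in $\mathcal K$ give
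\[
\frac1T\int_0^T\sup_{\xi,\xi'\in\mathcal K}|{\rm Cov}(\xi,\xi'\circ S_t)|\,dt\to0,\qquad T\to\infty.
\]
Hence the sums of $\xi_i$ and of $\one_{G_i^c}$ over $n$ consecutive blocks have variance $o(n^2)$, uniformly in the signal.

{\em Step 3: all profiles.} Take a finite $h$-net of values $\gamma_0$, and a finite grid of values $p'\in[0,1]$ with mesh $\ep$ that contains $1$. Group the blocks into runs of $n$. Take $q=2$ in Lemma \ref{lem:count} and note that $N_i\one_{G_i^c}\le\ep^{1/2}N_i^2+\ep^{-1/2}\one_{G_i^c}$. Apply Step 1 with the least grid point $p'\ge\min(p+\ep,1)$. Since principal candidates are true, a run on which $g$ is constant contributes to $V_g(p)-p\tilde m_g$ at most
\[
\max_{\gamma_0,p'}\Big[\sum_i\big\{\xi_i(\gamma_0,p')+C\ep^{-1/2}\one_{G_i(\gamma_0)^c}\big\}\Big]_++C\ep^{1/2}\sum_iN_i^2 .
\]
This bound does not involve $g$ or $p$. By Step 2 its expectation is at most $C\ep^{1/2}n$ for a sufficiently large fixed $n$, with $C$ independent of $\ep$. The remaining runs cover at most $n(K+1)$ blocks. They contribute at most
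\[
CK+\Big\{n(K+1)\sum_iN_i^2\Big\}^{1/2}=o_\P(L),
\]
where the sum is over all blocks. Since $\ep$ is arbitrary, (i) follows.

For (ii), repeat the argument with $\mu=0$, taking for $\xi_i$ plus or minus the difference between the number of extrema in $B_i$ and $m_{\gamma_0}|B_i|$. This gives $Z_g(1)=\int m_{g(t)}\,dt+o_\P(L)$ uniformly. Lemma \ref{lem:count}, applied to the near blocks, gives $|\tilde m_g-Z_g(1)|=O_\P(J+K)$.
\end{proof}

\begin{theorem}\label{thm:dense}
Let (C1) and (C2) hold, and suppose that $\liminf J/L>0$. Then
\[
\sup_{g\in\G_K}\FDP_g\le\alpha+o_\P(1).
\]
In particular, $\limsup\FDR\le\alpha$ for every selection rule.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:signal} with $p=L^{-2}$ and by \eqref{eq:crude}, with probability tending to one we have $R_g\ge J/2$ for all $g$. By Lemma \ref{lem:lln}(i), $V_g(\alpha R_g/\tilde m_g)\le\alpha R_g+o_\P(L)$ uniformly. Divide by $R_g$.
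\end{proof}

\section{The exact asymptotic FDR for sparse change points}

In this section the noise has finite range. Let $\ell$ be such that $X(t,\gamma)$ and $X(t',\gamma')$ are independent whenever $|t-t'|>\ell$. Put
\[
H=\frac K2\log\log\frac LK,\qquad I_\beta(x)=x\log\frac x\beta-x+\beta\quad(x\ge\beta),\qquad I=I_\alpha .
\]
Under (C2), $H/K\to\infty$ and $H=o(L)$. The function $I$ increases from $I(\alpha)=0$. So \eqref{eq:root} has a unique root $x(\theta)$, which increases strictly from $\alpha$ to $1$.

We use the following consequence of the Borell--TIS inequality \cite[Thm.~2.1.1]{AT}. If a continuous centered Gaussian field on a compact set has variance at most $\sigma^2$, then its modulus exceeds $u$ somewhere with probability at most $\exp\{-u^2/(2\sigma^2)+O(u)\}$ as $u\to\infty$.

\begin{lemma}\label{lem:high}
Let (C1) hold, let $B$ be a closed interval with $1\le|B|\le\ell'$ for a fixed $\ell'$, and let $u\ge1$.

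(i) If $\Delta=[\gamma,\gamma+h]\subset\Gamma$, then
\[
\P\Big(\max_{B\times\Delta}|X|\ge u\Big)\le|B|\,m_\gamma\kappa_\gamma e^{-u^2/2}(1+C/u+Chu).
\]

(ii) For $\gamma,\gamma'\in\Gamma$,
\[
\P\Big(\max_B|X(\cdot,\gamma)|\ge u,\ \max_B|X(\cdot,\gamma')|\ge u\Big)\le Cu^4e^{-u^2/2-c_0u^2|\gamma-\gamma'|^2}.
\]

(iii) The probability that, for some $\gamma\in\Gamma$, the interval $B$ contains two noise extrema of height at least $u$ is at most $Ce^{-(1+c_0)u^2/2}$.
\end{lemma}

\begin{proof}
(i) We use the record method of Mercadier \cite{Mer}. By Rice's formula, the probability that $|X(\cdot,\gamma)|$ reaches $u$ on $B$ is at most $2\{1-\Phi(u)\}+|B|m_\gamma\kappa_\gamma e^{-u^2/2}$. If it does not, consider the least bandwidth in $\Delta$ at which $\max_B|X|=u$. The maximum is attained at an endpoint of $B$ or at a solution of $(X,\partial_tX)=(\pm u,0)$. By Rice's formula in the bandwidth variable, the first case has probability at most $Che^{-u^2/2}$. By the Kac--Rice formula \cite[Ch.~6]{AW}, the second has probability at most
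\[
Ce^{-u^2/2}\int_{B\times\Delta}\E\big[\,|\partial_\gamma X\,\partial_t^2X|\ \big|\ X=u,\ \partial_tX=0\big]\le Chue^{-u^2/2}.
\]
Here $\partial_\gamma X$ has conditional mean zero, because $X$ has constant variance. The conditional mean of $\partial_t^2X$ is $O(u)$, and both conditional variances are bounded.

(ii) Let $\rho$ be the correlation of $X(t,\gamma)$ and $X(t',\gamma')$. We first show that, on $B\times\Gamma$,
\begin{equation}\label{eq:corr}
1-|\rho|\ge c_0(|t-t'|^2+|\gamma-\gamma'|^2).
\end{equation}
By the spectral representation, $|\rho|=1$ forces $w_\gamma(\cdot-t)$ and $w_{\gamma'}(\cdot-t')$ to be proportional. Comparing supports gives $(t,\gamma)=(t',\gamma')$. Next, $\partial_tX$ and $\partial_\gamma X$ are linearly independent. Indeed, after division by $i\omega e^{i\omega t}$, the first is represented by a nonzero imaginary function and the second by a real one. The second can vanish only if $\omega\hat w'(\gamma\omega)$ is a multiple of $\hat w(\gamma\omega)$. Evaluation at $\omega=0$ would then make $\hat w$ constant, which is impossible. Taylor's formula and compactness now give \eqref{eq:corr}.

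For a large constant $C_2$, we have $|\partial_tX|\le C_2u$ on $B\times\Gamma$ outside an event of probability $Ce^{-u^2}$. When this bound holds, the event in (ii) yields two points of a grid of mesh $u^{-2}$ at which the respective moduli are at least $u-C_2/u$. By considering their sum and difference, each of the $O(u^4)$ pairs has probability at most $Ce^{-u^2/(1+|\rho|)}$. Now apply \eqref{eq:corr}.

(iii) Since ${\rm Cov}(X,\partial_t^2X)\le-c_0$, there are $\beta,c_1>0$ with ${\rm Var}(X+\beta\partial_t^2X)\le1-c_1$ for all $\gamma$. Fix $h\in(0,1/C_2)$ with $(1-C_2h)^2>1-c_1$, and assume again that $|\partial_tX|\le C_2u$. Let $t,t'$ be the two extrema. If $|t-t'|<h$, then $\partial_t^2X$ vanishes between them, and at that point $|X+\beta\partial_t^2X|\ge(1-C_2h)u$. If $|t-t'|\ge h$, then one of $\{X(t,\gamma)\pm X(t',\gamma)\}/2$ has modulus at least $u$. By \eqref{eq:corr} these fields have variance at most $1-c_0h^2$. Borell--TIS gives the bound in both cases.
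\end{proof}

For $p\to0$ we write $u=u(p)=\sqrt{2\log(1/p)}$. By \eqref{eq:tail}, $F_\gamma^{-1}(p)^2=u^2+O(1)$ uniformly in $\gamma$. So Lemma \ref{lem:high}(iii), applied to extrema with p-value at most $p$, gives the bound $Cp^{1+c_0}$.

\begin{proposition}[Upper bound]\label{prop:upper}
Let (C1) and (C2) hold, with finite-range noise and $J=o(L)$. Let $x>\alpha$, and let $r_L\le r_L'=o(L)$ satisfy $\liminf r_LI(x)/H>1$. With probability tending to one,
\[
Z_g(\alpha r/\tilde m_g)\le xr\qquad\text{for all }g\in\G_K\text{ and }r\in[r_L,r'_L].
\]
\end{proposition}

\begin{proof}
Choose $\alpha<\alpha'<x'<x$ with $\liminf r_LI_{\alpha'}(x')/H>1$. Choose $\ep>0$ with $(1+\ep)^3\alpha<\alpha'$ and $(1+\ep)(x'+2\ep)<x$. Round both $r$ and $\alpha r/\tilde m_g$ up to integer powers of $1+\ep$. By Lemma \ref{lem:lln}(ii), it suffices to prove that $Z_g(p)\le(x'+2\ep)r$ simultaneously for all pairs $(r,p)$ of such powers and all $g$ with
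\begin{equation}\label{eq:adm}
r_L\le r\le(1+\ep)r'_L,\qquad c_0r/L\le p\le Cr/L,\qquad p\int_0^Lm_{g(t)}\,dt\le(1+\ep)^2\alpha r .
\end{equation}
Each $r$ has boundedly many values of $p$. Uniformly in this range, $p\to0$ and $r/K\to\infty$.

{\em Step 1: isolating the extrema.} Put $\ell_1=\ell+d+2$. Call a block {\em crowded} if, for some $\gamma$, its $\ell_1$-neighborhood contains two noise extrema with p-value at most $p$. By Lemma \ref{lem:high}(iii), H\"older's inequality and Lemma \ref{lem:count} with large $q$,
\[
\P\Big(\sum_{i\ \rm crowded}N_i>\ep r\Big)\le\frac{CLp^{1+c_0}}{\ep r}\le C(r/L)^{c_0}.
\]
The sum of these bounds over all $(r,p)$ tends to zero. So we may assume that crowded blocks contribute at most $CK+\ep r$ to $Z_g(p)$. An uncrowded block contributes at most one extremum per piece, so the uncrowded blocks within $\ell_1$ of a breakpoint contribute at most $CK$. The remaining extrema lie in distinct blocks that are more than $\ell$ apart. It remains to show that there are fewer than $x'r$ of them.

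{\em Step 2: a finite family of patterns.} Cut $\Gamma$ into at most $Cu$ cells whose length is at most a sufficiently small multiple of $1/u$. Let $A_{i,\Delta}$ be the event that $|X|$ reaches $\min_{\gamma\in\Delta}F_\gamma^{-1}(p)$ on $\bar B_i\times\Delta$. By Lemma \ref{lem:high}(i) and \eqref{eq:tail},
\[
\P(A_{i,\Delta})\le(1+\ep)|B_i|m_\gamma p\qquad\text{for every }\gamma\in\Delta .
\]
Group the blocks into at most $r+1$ runs of length at most $CL/r$. The {\em pattern} of $g$ records which run contains each breakpoint and which cell contains each value. The number of patterns is at most $(Cur/K)^K$.

Enlarge each piece to the runs containing its two ends and all runs between them. Attach to the pattern all events $A_{i,\Delta}$ for which $B_i$ lies in an enlarged piece with cell $\Delta$. If the pattern comes from a profile satisfying \eqref{eq:adm}, the probabilities of these events sum to at most $(1+\ep)^3\alpha r+CK\le\alpha'r$. Each remaining extremum from Step 1 makes one of the events occur.

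{\em Step 3: large deviations.} We use a factorial moment bound, as in \cite{Jan}. Put $k=\lceil x'r\rceil$ and $j=k-\lceil\alpha'r\rceil$. Events in blocks more than $\ell$ apart are independent. So the expected number of separated families of $j$ events that all occur is at most $(\alpha'r)^j/j!$. If $k$ separated events occur, there are at least $\binom kj$ such families. By Stirling's formula, this has probability at most
\[
(\alpha'r)^j\,\frac{(k-j)!}{k!}=\exp\{-rI_{\alpha'}(x')+O(\log r)\}.
\]
We have $K\log u\le(1+o(1))H$ and $K\log(Cr/K)=o(r)$. The union bound over patterns is therefore at most $e^{-c_0r}$. Its sum over $(r,p)$ tends to zero.
\end{proof}

For the lower bound we need many nearly independent bandwidths. The number of noise extrema with p-value at most $p$ in a unit interval has mean $m_\gamma p$. By Lemma \ref{lem:high}(iii), H\"older's inequality and Lemma \ref{lem:count}, values of two or more contribute $o(p)$ to this mean. Hence, uniformly in $\gamma$ as $p\to0$,
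\begin{equation}\label{eq:one}
\P\big([0,1)\text{ contains a noise extremum with p-value at most }p\big)=(1+o(1))m_\gamma p .
\end{equation}

\begin{lemma}\label{lem:poisson}
Let (C1) hold with finite-range noise, and fix $\beta\in(0,1/2)$. Let $p\to0$ and $T\to\infty$ with $Tp=O(\log u)$. For $1\le l\le u^{1-2\beta}$, let $Y_l$ be the number of intervals $[i-1,i)\subset[0,T)$ that contain a noise extremum with p-value at most $p$ at bandwidth $\gamma_1+lu^{\beta-1}$. Then the total variation distance between $(Y_l)$ and independent Poisson variables with the same means tends to zero. Uniformly in $l$, $\E Y_l=(1+o(1))m_{\gamma_1}Tp$.
\end{lemma}

\begin{proof}
The means are given by \eqref{eq:one}. We apply the Chen--Stein bound \cite[Thm.~2]{AGG}. Suppose that each indicator $\zeta_s$ is independent of the family of indicators outside a set $\mathcal N_s\ni s$. The bound states that the distance from $(\zeta_s)$ to independent Poisson variables with the same means is at most $4(b_1+b_2)$, where
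\[
b_1=\sum_s\sum_{s'\in\mathcal N_s}\E\zeta_s\,\E\zeta_{s'},\qquad b_2=\sum_s\sum_{s'\in\mathcal N_s\setminus\{s\}}\E(\zeta_s\zeta_{s'}).
\]
Take $s=(i,l)$ and $\mathcal N_s=\{(i',l'):|i-i'|\le\ell+1\}$. Use Lemma \ref{lem:high}(iii) when $l=l'$ and Lemma \ref{lem:high}(ii) when $l\ne l'$. This gives
\[
b_1+b_2\le CTp\,\big\{u^2p+up^{c_0}+u^6\exp(-c_0u^{2\beta})\big\}\to0. \qedhere
\]
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
Let (C1) and (C2) hold, with finite-range noise and $J=o(L)$. Let $x>\alpha$, and let $r=r_L$ satisfy $\liminf r/H>0$ and $\limsup rI(x)/H<1$. With probability tending to one, some $g\in\G_K$ with $K$ pieces of equal length satisfies $Z_g(\alpha r/\tilde m_g)\ge xr$.
\end{proposition}

\begin{proof}
Choose $\alpha'<\alpha$, $x'>x$ and $\beta>0$ with $\limsup rI_{\alpha'}(x')/H<1-3\beta$. Put $p=\alpha'r/(Lm_{\gamma_1})$ and $T=L/K$. Then $\log u\sim H/K$, so Lemma \ref{lem:poisson} applies on each piece. The Poisson means are $(1+o(1))\alpha'r/K\to\infty$. By Stirling's formula, each Poisson variable is at least $x'r/K$ with probability at least
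\[
\exp\{-(1+o(1))I_{\alpha'}(x')r/K\}\ge u^{-1+3\beta}.
\]
There are $\lfloor u^{1-2\beta}\rfloor$ of these variables. So on a given piece, with probability tending to one, one of the bandwidths gives at least $x'r/K$ noise extrema with p-value at most $p$.

By stationarity and Markov's inequality, this happens on a fraction $1-o_\P(1)$ of the pieces. Choosing the best of these bandwidths on each piece gives $Z_g(p)\ge xr$. All the bandwidths tend to $\gamma_1$, so $\tilde m_g=(1+o_\P(1))Lm_{\gamma_1}$ by Lemma \ref{lem:lln}(ii). Hence $p\le\alpha r/\tilde m_g$ with probability tending to one.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let (C1) and (C2) hold, with finite-range noise and $J=o(L)$. Suppose that $H/J\to\theta\in[0,\infty]$, where $H/0=\infty$. Then, in probability,
\[
\FDP_{\hat g}\to x(\theta)\qquad\text{and}\qquad\sup_{g\in\G_K}\FDP_g\to x(\theta).
\]
Hence the FDR of $\hat g$ and the largest FDR of any selection rule both tend to $x(\theta)$. If $\theta=\infty$, then also $R_{\hat g}/H\to1/I(1)$ in probability.
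\end{theorem}

\begin{proof}
By \eqref{eq:crude} and Lemma \ref{lem:lln}(i), $R_g\le O_\P(J+K)+\alpha R_g+o_\P(L)$ uniformly in $g$. So there is a deterministic $r'_L=o(L)$, with $r'_L/(J+H)\to\infty$, such that $R_{\hat g}\le r'_L$ with probability tending to one. By Lemma \ref{lem:lln}(ii), Lemma \ref{lem:signal} applies to all thresholds $p=\alpha r/\tilde m_g$ with $1\le r\le r'_L$. Since $K=o(H)$, it gives uniformly
\begin{equation}\label{eq:book}
W_g(p)=J+o_\P(J+H),\qquad V_g(p)=Z_g(p)+o_\P(J+H).
\end{equation}
For an integer $r$, the inequality $W_g(p)+V_g(p)\ge r$ implies $R_g\ge r$. At $r=R_g$ it holds with equality. The assertions below hold with probability tending to one.

{\em Case $\theta<\infty$.} Here $J\to\infty$ and the errors in \eqref{eq:book} are $o_\P(J)$. Uniformly in $g$, we obtain $R_g\ge J/2$ and $\FDP_g=1-J/R_g+o_\P(1)$. It therefore suffices to show that $R_{\hat g}/J\to1/\{1-x(\theta)\}$.

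Let $x(\theta)<x<x_1<1$ and $r_L=J/(1-x_1)$. Since $I(x)>\theta(1-x_1)$, Proposition \ref{prop:upper} applies. If $R_g\ge r_L$, then $R_g\le J+xR_g+o_\P(J)$, which is incompatible with $R_g\ge J/(1-x_1)$. Thus $R_{\hat g}<J/(1-x_1)$.

If $\theta>0$, let $\alpha<x_0<x<x(\theta)$ and $r=\lfloor J/(1-x_0)\rfloor$. Since $I(x)<\theta(1-x_0)$, Proposition \ref{prop:lower} applies. It gives a profile with at least $J+xr-o_\P(J)\ge r$ p-values at or below the $r$th threshold. Thus $R_{\hat g}\ge r$.

If $\theta=0$, let $0<x_0<\alpha'<\alpha$ and define $r$ in the same way. Take $g\equiv\gamma_1$ and $p=\alpha'r/(Lm_{\gamma_1})$, so that $p\le\alpha r/\tilde m_g$. By \eqref{eq:one} and finite range, the number of unit intervals that contribute to $Z_g(p)$ has mean $(1+o(1))\alpha'r$ and variance $O(r)$. Chebyshev's inequality again gives $R_{\hat g}\ge r$. Letting $x_0$ and $x_1$ tend to $x(\theta)$ completes this case.

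{\em Case $\theta=\infty$.} Now $W_g(p)=o_\P(H)$ and $V_g(p)=Z_g(p)+o_\P(H)$. Let $\ep\in(0,1)$. Proposition \ref{prop:lower} with $x>1$ gives $R_{\hat g}\ge\lfloor(1-\ep)H/I(x)\rfloor$. Proposition \ref{prop:upper} with $\alpha<x<1$ gives $R_{\hat g}<(1+\ep)H/I(x)$. Hence $R_{\hat g}/H\to1/I(1)$. Only $o_\P(H)$ of these discoveries are true, so $\FDP_{\hat g}\to1$.
\end{proof}

\begin{example}[White noise]
Let $z$ be white noise and $K=1$. With no change points, the rule of \cite{SGA} reports
\[
(1+o_\P(1))\,\frac{\log\log L}{2\{\log(1/\alpha)-1+\alpha\}}
\]
discoveries, all false. With $J\sim(\log\log L)/(2\theta)$ large jumps and $\alpha=0.1$, its limiting FDR is about $0.14$, $0.25$ and $0.54$ for $\theta=0.01$, $0.1$ and $1$.

Local selection costs much more. If $K$ is proportional to $J$ and $J=o(L)$, then $\theta=\infty$. So the FDR of $\hat g$ tends to one even when $J$ is as large as $L/\log L$.
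\end{example}

\section{Failure of FDR control under ergodic noise}

For finite-range noise, one selected bandwidth is harmless once $J/\log\log L\to\infty$. We now show that under ergodicity alone no sublinear number of change points is enough. The noise is built by periodic approximation, a standard device in ergodic theory \cite{KS}. It repeats a single peak, found by searching over bandwidths, until the copies outnumber the change points.

\begin{theorem}\label{thm:ergodic}
Let $w$, $\Gamma$ and $d$ be as in \S\ref{sec:model}, let $K=1$, and let $J_L=o(L)$ be given. There exist a stationary ergodic Gaussian noise with continuous covariance and lengths $L_k\to\infty$ such that
\[
\FDP_{\hat g}\to1\quad\text{in probability along }L_k .
\]
This holds for all $\alpha\in(0,1)$, all $b>0$, and all signals as in \S\ref{sec:model} with $J\le J_L$, whatever their jump sizes.
\end{theorem}

\begin{proof}
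Let $\varrho_1$ be a smooth covariance function supported in $[-1,1]$ with $\varrho_1(0)=1$. Put $\ell_1=L_0=\ep_0=1$. Suppose that $\varrho_k$ is a smooth covariance supported in $[-\ell_k,\ell_k]$ with $\varrho_k(0)=1$.

{\em Step 1: one high peak.} For large $\tau$ put $u_k=\sqrt{2\log(k\tau)}$. Apply Lemma \ref{lem:poisson} to the noise with covariance $\varrho_k$, with $T=\tau/2$ and $p$ a small constant multiple of $1/\tau$. By \eqref{eq:tail}, the constant can be chosen so that $F_\gamma^{-1}(p)>u_k$ for all $\gamma$. As $\tau\to\infty$, the Poisson means stay bounded away from zero and their number diverges. So we can fix $\tau=\tau_k$ such that
\begin{equation}\label{eq:peak}
\P\Big(\max_{\gamma\in\Gamma}|X(0,\gamma)|<u_k<\max_{[0,\tau_k/2]\times\Gamma}|X|\Big)>1-1/k .
\end{equation}
We also require $\tau_k>4k(\ell_k+L_{k-1}+c\gamma_2)$.

{\em Step 2: repetition.} The function $\varrho_k^\circ(t)=\sum_{n\in\mathbb Z}\varrho_k(t+n\tau_k)$ has nonnegative Fourier coefficients, so it is the covariance of a periodic noise. It equals $\varrho_k$ for $|t|\le\tau_k-\ell_k$. Hence \eqref{eq:peak} holds for the periodic noise too. Choose $L_k$ so large that
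\[
n_k:=\lfloor L_k/\tau_k\rfloor\ge k(J_{L_k}+1).
\]
Let $E_k$ be the event that there are $\gamma\in\Gamma$ and points $s_0<t_1<s_1<\dots<t_{n_k}<s_{n_k}$ in $[0,L_k]$ with $|X(s_i,\gamma)|<u_k$ and $|X(t_i,\gamma)|>u_k$ for all $i$. Taking $s_i=i\tau_k$ shows that $\P(E_k)>1-1/k$ for the periodic noise.

The event $E_k$ is open in $C([0,L_k]\times\Gamma)$. The covariances of $z'_\gamma$ and its derivatives are integrals of the noise covariance against smooth compactly supported functions. So uniform convergence of noise covariances to $\varrho_k^\circ$ on $[-2L_k,2L_k]$ implies weak convergence of $X$ in that space. By the portmanteau theorem, there is $\ep_k\in(0,\ep_{k-1}/2]$ such that $\P(E_k)>1-1/k$ for every continuous covariance within $\ep_k$ of $\varrho_k^\circ$ on $[-2L_k,2L_k]$. Put
\[
\varrho_{k+1}(t)=\varrho^\circ_k(t)\,\varrho_1(t/\ell_{k+1}),
\]
with $\ell_{k+1}$ so large that $|\varrho_{k+1}-\varrho_k^\circ|\le\ep_k/2$ on that interval. This completes the induction.

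{\em Step 3: the limit noise.} We have $\varrho^\circ_{k+1}=\varrho_{k+1}$ on $[-2L_k,2L_k]$. So the $\varrho_k^\circ$ converge locally uniformly to a continuous covariance $\varrho$, with $|\varrho-\varrho_k^\circ|\le\ep_k$ on $[-2L_k,2L_k]$. Let $z$ have covariance $\varrho$. Then $\P(E_k)>1-1/k$ for every $k$.

On $[\ell_k,\tau_k/2]$ we have $|\varrho|\le\ep_k$, so the average of $\varrho^2$ over $[0,\tau_k/2]$ tends to zero. By Wiener's theorem, the limit of these averages is the sum of the squared masses of the spectral atoms. Hence there are no atoms, and $z$ is ergodic.

{\em Step 4: the discoveries.} On $E_k$ the bandwidth may be taken rational, by continuity. Almost surely all critical points at rational bandwidths are nondegenerate. So some bandwidth has at least $n_k$ noise extrema of height above $u_k$. Their p-values are at most $2e^{-u_k^2/2}=2/(k\tau_k)$. By Lemma \ref{lem:count}, only $O_\P(J+1)=o_\P(n_k)$ of them lie in near blocks, and the others are candidates.

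Since $\tilde m_g=O_\P(L_k)$ uniformly, we have $2/(k\tau_k)\le\alpha n_k/(2\tilde m_g)$ with probability tending to one. Therefore $R_{\hat g}\ge n_k/2$ with probability tending to one. By \eqref{eq:crude}, $\hat g$ has only $o_\P(n_k)$ true candidates. The theorem follows.
\end{proof}

\section{Discussion}

\subsection{A check after selection}
The number $J$ is unknown, but the upper bound can be read from the output. Assume the conditions of Theorem \ref{thm:sparse}, and fix $x\in(\alpha,1)$ and $\ep>0$. By Proposition \ref{prop:upper} and \eqref{eq:book}, all profiles with
\[
R_g\ge(1+\ep)\,\frac{K\log\log(L/K)}{2I(x)}
\]
satisfy $\FDP_g\le x+o_\P(1)$ simultaneously, however they were chosen. The upper bound allows free breakpoints, while the matching lower bound uses equal pieces. So to first order the inflation comes from choosing the bandwidths, and choosing the breakpoints adds nothing.

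\subsection{Extrema at the ends of a support}
The proof of Lemma \ref{lem:lln} shows that, with probability tending to $1/2$, each end of a large positive peak produces a local minimum. Negative peaks likewise produce local maxima. These points are candidates because dSTEM tests both kinds of extrema. They do not appear in the count used in the proof of \cite[Thm.~3.1]{CHS}. Their p-values are asymptotically conservative, so control at level $\alpha$ is unaffected. They are the reason we state Theorem \ref{thm:dense} with the bound $\alpha$ and not with the smaller constant given there.

\subsection{Limitations}
The results are asymptotic. Because of the iterated logarithm, $x(\theta)$ should not be read as a finite-sample approximation. We have assumed known spectral moments, a fixed bandwidth range and a smooth kernel, which excludes a sharply truncated Gaussian. Theorem \ref{thm:sparse} requires finite range, so it does not cover the untruncated Gaussian autocorrelation model of \cite{CHS}. The noise in Theorem \ref{thm:ergodic} is not mixing, and we have not determined the FDR of a fixed bandwidth for it. The number of change points needed under dependence between finite range and ergodicity remains open.

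\end{document}
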